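\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{Distortion Rates for the Sliced Wasserstein Distance on Point Clouds of Different Sizes via Transversal Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\mu$ and $\nu$ be uniform measures on $m$ and $n$ points of a Euclidean space, where $m\le n\le 2m$. We ask by what factor the sliced $2$-Wasserstein distance, which underlies sorting-based embeddings of multisets, can underestimate the $2$-Wasserstein distance between $\mu$ and $\nu$. Using random partitions whose walls are transversal to the data, we determine this distortion up to logarithmic factors for almost all pairs of sizes, including every coprime pair. The answer is read off from the Euclidean algorithm applied to $m$ and $n$. It is $n^{2/3}$ for almost all $m$, whereas for $m=n$ it is $n^{1/2}$. For arbitrary sizes we also prove a sharp, dimension-free H\"older inequality with exponent $2/3$. Thus letting the number of points vary makes sliced embeddings polynomially worse.
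\end{abstract}

\section{Introduction}
We study how faithfully one-dimensional projections record the distance between two point clouds in $\R^d$. A cloud is identified with its empirical measure, so that the objects to be compared are
\begin{equation}\label{clouds}
 \mu=\frac1m\sum_{i=1}^m\delta_{x_i},\qquad \nu=\frac1n\sum_{j=1}^n\delta_{y_j},
\end{equation}
where points may be repeated. Let $W$ be the $2$-Wasserstein distance and let $\mu_\xi$ be the image of $\mu$ under $x\mapsto \xi\cdot x$. The sliced Wasserstein distance \cite{rabin} is
\begin{equation}
 S(\mu,\nu):=\left(\E\, W(\mu_\xi,\nu_\xi)^2\right)^{1/2},\qquad \xi\sim N(0,I_d).
\end{equation}
This is $\sqrt d$ times the usual average over the sphere. With this normalization $S$ does not depend on the ambient dimension, and $S\le W$, with equality for two Dirac masses.

Sorting the projections of a cloud maps it into a Hilbert space, and $S$ is the distance in that space. This is the basis of kernels for persistence diagrams \cite{carriere}, of permutation-invariant embeddings \cite{balan,amir}, and of bi-Lipschitz graph neural networks \cite{sverdlov}. The quality of the embedding is measured by its distortion,
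\begin{equation}\label{problem}
 \cD_d(m,n):=\sup_{\mu\ne\nu}\frac{W(\mu,\nu)}{S(\mu,\nu)},\qquad \cD(m,n):=\sup_{d}\cD_d(m,n),
\end{equation}
where the first supremum is over the measures \eqref{clouds}. We will assume that $2\le m\le n\le 2m$. Any two clouds can be brought into this range by repeating their points.

Let us first recall the known upper bounds, which were stated for equal sizes. Carri\`ere, Cuturi and Oudot \cite{carriere} obtained a bound of order $n^2$ in the plane, and Weighill \cite{weighill} obtained weaker bounds in higher dimensions. The closest work to ours is that of Dym, Wellershoff, Tsoukanis, Levy and Balan \cite{dym}, who proved the quadratic bound in every dimension. They also gave a lower bound, so that
\begin{equation}\label{known}
 c\sqrt n\le \cD(n,n)\le Cn^2.
\end{equation}
For general measures $W$ and $S$ are not equivalent \cite{bayraktar}. There one has H\"older inequalities on bounded sets, with exponents that deteriorate with the dimension (see \cite{bonnotte,carlier,nilesweed,zighem}).

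In applications the sizes usually differ. For instance, a graph neural network compares the neighborhoods of vertices of different degrees. Amir and Dym \cite{amir} designed a sliced embedding for this setting and proved that it is bi-Lipschitz on the multisets with at most $n$ elements, but their proof does not estimate the distortion. To our knowledge, the order of \eqref{problem} has remained open, and it was not known whether unequal sizes cost anything.

We show that they do, and that the cost is arithmetic. Let $g=\gcd(m,n)$. Run the subtractive Euclidean algorithm: start with the pair $(n,m)$ and replace the larger entry by the difference of the two until the pair $(g,g)$ is reached. We call the pairs that occur \emph{Euclidean pairs} and always write them as $(r,r')$ with $r\ge r'$. Define
\begin{equation}\label{gamma}
 \Gamma=\Gamma(m,n):=\max_{(r,r')}\ \min\left\{\frac nr,\ \frac{rr'}{n}\right\}.
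\end{equation}
The first pair shows that $\Gamma\ge1$. Since $(n/r)^2(rr'/n)\le n$, we also have $\Gamma\le n^{1/3}$. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

\begin{theorem}\label{main}
For $2\le m\le n\le 2m$ we have
\begin{equation}
 \frac{c}{\log^{3/2}n}\sqrt{n\Gamma}\ \le\ \cD(m,n)\ \le\ C\log^{8}n\,\sqrt{n\left(\Gamma+\min\{g^2,n/g\}\right)}.
\end{equation}
The lower bound already holds in dimension $\lceil\log n\rceil+1$.
\end{theorem}

The two sides agree up to logarithmic factors when $g^2\le\Gamma$, and in particular for all coprime sizes. They also agree when $g\ge n^{2/3}$, because the last Euclidean pair then gives $\Gamma=n/g$. This includes $m=n$, where the lower bound in \eqref{known} turns out to have the right exponent. Equal sizes are not typical, however.

\begin{corollary}\label{typical}
For every $n$, all but $O(n/\log n)$ of the integers $m\in[n/2,n]$ satisfy
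\begin{equation}
 c\,n^{2/3}\log^{-2}n\le\cD(m,n)\le C\,n^{2/3}\log^8n.
\end{equation}
Moreover, if $1\le k\le \min\{n^{2/3},n/2\}$ is coprime to $n\ge3$, then $\cD(n-k,n)$ equals $n^{1/2}k^{1/4}$ up to logarithmic factors.
\end{corollary}

These rates are collected in Table \ref{table}. Theorem \ref{main} leaves a gap for some pairs whose greatest common divisor has intermediate size. For the worst case over all clouds with at most $n$ points it therefore gives only an exponent between $2/3$ and $5/6$.

\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Sizes & Lower bound & Upper bound\\
\hline
$m=n$ & $n^{1/2}$, from \cite{dym} & $n^{1/2}$\\
\hline
$m=n-k$, with $k\le n^{2/3}$ coprime to $n$ & $n^{1/2}k^{1/4}$ & $n^{1/2}k^{1/4}$\\
\hline
$m$ coprime to $n$ & $\sqrt{n\Gamma}$ & $\sqrt{n\Gamma}$\\
\hline
almost all $m$ & $n^{2/3}$ & $n^{2/3}$\\
\hline
worst $m$ & $n^{2/3}$ & $n^{5/6}$\\
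\hline
\end{tabular}
\caption{The distortion $\cD(m,n)$, with logarithmic factors omitted. All bounds except the first lower bound are proved below. The earlier upper bound for $m=n$ was $n^2$.}\label{table}
\end{table}

The gap concerns only clouds whose sliced distance is very small compared with their diameter. Our second result makes no assumption on the sizes, and gives $W/S\le Cn^{2/3}\log^6n$ whenever $S$ is at least $1/n$ times the diameter.

\begin{theorem}\label{holder}
Let $\mu$ and $\nu$ be clouds with at most $n\ge2$ points each, contained in a set of diameter $R$. Then
\begin{equation}\label{holder-eq}
 W(\mu,\nu)\le C\log^6n\,(nR)^{1/3}S(\mu,\nu)^{2/3}.
\end{equation}
Conversely, for all large $n$ and all $t\in[n^{-1},n^{-1/2}]$ there are such clouds with $R\le1$, $S(\mu,\nu)\le t$ and $W(\mu,\nu)\ge c\,n^{1/3}t^{2/3}\log^{-3/2}n$.
\end{theorem}

We remark that the lower bound in Theorem \ref{main} cannot be avoided by a better choice of directions. Given $a_1,\dots,a_D\in\R^d$, the average of $\sum_kW(\mu_{a_k},\nu_{a_k})^2$ over all rotations of the pair $(\mu,\nu)$ is a fixed multiple of $S(\mu,\nu)^2$. Applying this to a nearly extremal pair and to two Dirac masses shows that slicing along $a_1,\dots,a_D$ has distortion at least $\cD_d(m,n)$.

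The upper bounds rest on the following partition theorem, in which the weights are arbitrary. We say that a set $P$ \emph{splits} a set $A$ if $\emptyset\ne P\cap A\ne A$.

\begin{theorem}\label{partition}
Let $n$ be larger than an absolute constant, and let $\mu\ne\nu$ be probability measures on a set $Z\subset\R^d$ with $|Z|\le2n$. Put $S=S(\mu,\nu)$, $J=\lceil6\log_2n\rceil$ and $\rho_j=2^{J-j}S$. There are random partitions $\cP_1,\dots,\cP_J$ of $Z$, each refining the previous one, with the following properties.
\begin{enumerate}
\item[(a)] Every cell of $\cP_j$ has diameter at most $\rho_j$.
\item[(b)] If $A\subset Z$ has two elements, or has diameter at most $\rho_j/\log^2n$, then the expected number of cells of $\cP_j$ that split $A$ is at most $C\log^2n\,\diam(A)/\rho_j$.
\item[(c)] If $\rho_j\le n^4S$, then
\begin{equation}\label{key}
 \E\sum_{P\in\cP_j}\big(\mu(P)-\nu(P)\big)^2\le C\log^{14}n\ \frac{S^2}{\rho_j^2}.
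\end{equation}
\end{enumerate}
\end{theorem}

Bounding transport costs through random hierarchical partitions is standard \cite{charikar,indyk,weed}, and our cuts are the Gaussian hash functions of \cite{datar}. If such cuts are drawn independently of the data, the left side of \eqref{key} is at least of order $S/\rho_j$, already for two Dirac masses. We obtain the square by rejecting walls that are nearly parallel to the rays issuing from much of the mass of $\mu$. The reason this helps is that the optimal coupling of $\mu_\xi$ and $\nu_\xi$ does not change when $\xi$ is rescaled. The resulting Euler identity converts an integral over a transversal face into integrals over faces of codimension two, which are smaller.

Passing to lower-dimensional faces by the divergence theorem is familiar from the Fourier analysis of polyhedra \cite{brandolini}. The view of $S$ as a weighted negative Sobolev norm, which guides both our upper and our lower bounds, is developed by Park and Slep\v{c}ev \cite{park}.

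Section \ref{fourier-section} contains the Fourier analytic estimates, and Section \ref{partition-section} uses them to prove Theorem \ref{partition}. The upper bounds in Theorems \ref{main} and \ref{holder} are derived in Section \ref{upper-section}. The lower bounds and Corollary \ref{typical} follow in Section \ref{lower-section}, and Section \ref{conclusion-section} lists what remains open.

\section{Slices and the Fourier Transform}\label{fourier-section}
In this section $\mu$ and $\nu$ are finitely supported probability measures, $\sigma=\mu-\nu$ and $S=S(\mu,\nu)$. Let $N\ge2$ and let $G$ be an $N\times d$ matrix with independent standard Gaussian entries. Let $\gamma_\eta$ be the density of $N(0,\eta^2I_N)$, and set
\begin{equation}
 f_\eta(w):=\int\gamma_\eta(w-Gx)\,d\sigma(x),\qquad w\in\R^N.
\end{equation}
Our convention for the Fourier transform is $\hat f(\zeta)=\int e^{-i\zeta\cdot w}f(w)\,dw$. We first write $f_\eta$ as an average of functions, each of which varies slowly along the rays from one point.

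\begin{lemma}\label{cones}
For $x$ in the support of $\mu$ there are numbers $s_x$ with $\int s_x^2\,d\mu(x)=S^2$, and smooth functions $U_{x,\eta}:\R^N\to\mathbb C$ depending on $G$, such that
\begin{equation}\label{decomposition}
 f_\eta(w)=\int U_{x,\eta}(w-Gx)\,d\mu(x).
\end{equation}
The law of $U=U_{x,\eta}$ is invariant under orthogonal maps of $\R^N$, and with $V:=\operatorname{div}(wU)$ we have
\begin{equation}\label{spectrum}
 \E|\hat U(\zeta)|^2+\E|\hat V(\zeta)|^2\le Cs_x^2\,\eta^{-2}e^{-\eta^2|\zeta|^2/2}.
\end{equation}
\end{lemma}

\begin{proof}
For $\xi\in\R^d$ let $\pi_\xi$ be the coupling of $\mu$ and $\nu$ that is monotone in the direction $\xi$, with ties broken by a fixed ordering of the points. It is optimal for the cost $(\xi\cdot(y-x))^2$, and $\pi_{t\xi}=\pi_\xi$ for $t>0$. Define
\[
 a_x(\xi)=\int\big(1-e^{-i\xi\cdot(y-x)}\big)\,\pi_\xi(dy|x),\qquad
 b_x(\xi)=\Big(\int(\xi\cdot(y-x))^2\,\pi_\xi(dy|x)\Big)^{1/2},
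\]
and let $s_x^2=\E\, b_x(\xi)^2$ for $\xi\sim N(0,I_d)$. Then $\int s_x^2\,d\mu=S^2$ and $\hat\sigma(\xi)=\int e^{-i\xi\cdot x}a_x(\xi)\,d\mu(x)$. Since the coupling is constant along rays,
\[
 |a_x(\xi)|\le b_x(\xi),\qquad \Big|\frac{d}{dt}a_x(t\xi)\Big|\le b_x(\xi)\quad (t>0).
\]
Define $U$ by $\hat U(\zeta)=a_x(G^T\zeta)e^{-\eta^2|\zeta|^2/2}$. Then \eqref{decomposition} holds, because both sides have the same Fourier transform. Replacing $G$ by $OG$ with $O$ orthogonal replaces $U$ by $U\circ O^T$, which proves the invariance.

Finally, $V$ is the derivative at $t=1$ of $t^NU(tw)$, whose Fourier transform is $\hat U(\zeta/t)$. The Gaussian factor allows us to differentiate under the Fourier integral, and we get
\[
 |\hat V(\zeta)|\le b_x(G^T\zeta)\,(1+\eta^2|\zeta|^2)\,e^{-\eta^2|\zeta|^2/2}.
\]
As $\E\, b_x(G^T\zeta)^2=|\zeta|^2s_x^2$, the bound \eqref{spectrum} follows.
\end{proof}

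Next we integrate these functions over the faces of a random grid. Fix $\ell_1,\dots,\ell_N>0$ and let $\tau_k$ be uniform on $[0,\ell_k)$, independently of each other and of $G$. The hyperplanes $w_k\in\tau_k+\ell_k\Z$ divide $\R^N$ into boxes $B$.

For a set $I$ of at most two indices, let $B_I$ be the face of $B$ on which each coordinate $k\in I$ is at a prescribed end of its range. The estimates below hold for each choice of ends. We abbreviate these faces as $B$, $B_k$ and $B_{kl}$. For $k\in I$, let $h_k=h_k(x)$ be the value of $w_k-(Gx)_k$ on $B_I$. For a function $F$ we write $F[B_I]=\int_{B_I}F(w-Gx)\,dw$.

\begin{lemma}\label{faces}
Let $U=U_{x,\eta}$, let $H\ge2$, and suppose that $\eta\le\min_k\ell_k$. Then
\begin{align}
 \E\sum_B|U[B]|^2&\le\frac{Cs_x^2}{\eta^2},\label{face0}\\
 \E\sum_B\min\Big\{\frac1{|h_k|},\frac H{\ell_k}\Big\}\,|(V-U)[B_k]|^2&\le\frac{Cs_x^2\log H}{\eta^4\ell_k},\label{face1}\\
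 \E\sum_B\min\Big\{\frac{|h_l|}{|h_k|},H\Big\}\,|U[B_{kl}]|^2&\le\frac{Cs_x^2\log H}{\eta^4\ell_k\ell_l}.\label{face2}
\end{align}
\end{lemma}

\begin{proof}
Let $F$ be $U$ or $V-U$, and let $B'=\prod_{i\notin I}[0,\ell_i]$. For $h\in\R^I$ put
\[
 \phi_I(h)=\frac1{|B'|}\,\E\int\Big|\int_{w'+B'}F(h,w'')\,dw''\Big|^2dw',
\]
where $w'$ and $w''$ denote the coordinates outside $I$. Averaging over the offsets $\tau_k$ gives, for every $\psi\ge0$,
\begin{equation}\label{unfold}
 \E\sum_B\psi\big((h_k)_{k\in I}\big)|F[B_I]|^2=\Big(\prod_{k\in I}\ell_k\Big)^{-1}\int\psi\,\phi_I.
\end{equation}
Let $p$ be the probability measure with density proportional to $|\widehat{\mathbf 1_{B'}}|^2$. By Plancherel's theorem and \eqref{spectrum},
\begin{equation}\label{mass}
 \int\phi_I=(2\pi)^{-|I|}\iint\E|\hat F(\zeta_I,\zeta')|^2\,d\zeta_I\,dp(\zeta')\le Cs_x^2\,\eta^{-2-|I|}.
\end{equation}
Note that the constant does not depend on $N$. The case $I=\emptyset$ is \eqref{face0}.

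For $I=\{k\}$, Plancherel's theorem in $w'$ and Minkowski's inequality give
\[
 \sup\phi_I\le\int\Big(\int\big(\E|\hat F(\zeta_k,\zeta')|^2\big)^{1/2}d\zeta_k\Big)^2dp(\zeta')\le Cs_x^2\,\eta^{-4}.
\]
We use this in \eqref{unfold} where $|h_k|\le\ell_k$, and we use \eqref{mass} where $|h_k|>\ell_k$. This proves \eqref{face1}.

For $I=\{k,l\}$ and $F=U$, the function $\phi_I$ is radial, since the law of $U$ is invariant under rotations of the $(k,l)$-plane. The average of $\min\{|\tan\theta|,H\}$ over the circle is at most $C\log H$. Hence \eqref{face2} follows from \eqref{unfold} and \eqref{mass}.
\end{proof}

\section{Transversal Partitions}\label{partition-section}
In this section we prove Theorem \ref{partition}. From now on we write $L=\log n$.

A \emph{cut of width $\rho$} consists of $\xi\sim N(0,I_d)$ and an independent $\tau$, uniform on $[0,\rho)$. It divides $\R^d$ into the slabs $\{\tau+i\rho\le\xi\cdot x<\tau+(i+1)\rho\}$, $i\in\Z$. The \emph{walls} of a point $z$ are the two numbers $t\in\tau+\rho\Z$ that bound its slab. For $t\in\tau+\rho\Z$ we set
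\begin{equation}
 \Theta(x,z,t):=\frac{|x-z|+\rho}{|\xi\cdot x-t|}.
\end{equation}
For a wall of $z$, this is large when the ray from $x$ to $z$ meets the wall at a shallow angle.

Suppose that $t$ is the lower wall of $z$ plus a fixed multiple of $\rho$. Then $\xi\cdot x-t$ is the sum of an $N(0,|x-z|^2)$ variable and an independent variable that is uniform on an interval of length $\rho$. Its density is at most $2/(|x-z|+\rho)$, so
\begin{equation}\label{tail}
 \mathbb P(\Theta(x,z,t)>s)\le4/s,\qquad \E\min\{\Theta(x,z,t),n^4\}\le CL.
\end{equation}

A \emph{batch of level $j$} consists of $M=\lceil10L\rceil$ independent cuts of width $\rho_j$. We call it \emph{good for} $P\subset Z$ if the following hold.
\begin{enumerate}
\item[(G1)] Any two points of $Z$ at distance more than $\rho_j$ are separated by some cut, and every cut satisfies $|\xi\cdot(x-y)|\le3\sqrt L|x-y|$ for all $x,y\in Z$.
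\item[(G2)] $\Theta(x,z,t)\le n^4$ for every cut, all $x,z\in Z$ and both walls $t$ of $z$.
\item[(G3)] $\int\Theta(x,z,t)\,d\mu(x)\le K$ for every cut, all $z\in P$ and both walls $t$ of $z$. Here $K=nL^4$ if $j=1$ and $K=L^4$ if $j\ge2$.
\end{enumerate}

\begin{lemma}\label{good}
Let $n$ be large. If $j=1$ or $\diam P\le2\rho_j$, then a batch of level $j$ is good for $P$ with probability at least $1-1/J$.
\end{lemma}

\begin{proof}
A cut separates two points at distance more than $\rho_j$ with probability at least $\mathbb P(|N(0,1)|\ge1)\ge0.3$. So (G1) fails with probability at most $2n^2(0.7^M+2Mn^{-9/2})$. By \eqref{tail}, (G2) fails with probability at most $CMn^{-2}$. Both bounds are $o(1/J)$.

It remains to bound the probability that (G1) and (G2) hold while (G3) fails. For $j=1$, Markov's inequality, \eqref{tail} and a union bound over the cuts and over $z$ give $CMnL/(nL^4)=o(1/J)$.

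For $j\ge2$, fix $z_0\in P$. Under (G1), every wall $t$ of a point $z\in P$ is the lower wall of $z_0$ plus $i\rho_j$ with $|i|\le6\sqrt L+2$. Moreover $\Theta(x,z,t)\le3\Theta(x,z_0,t)$. A union bound over the cuts and over $i$ now gives $CM\sqrt L\cdot L/L^4=o(1/J)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{partition}]
Let $\cP_0=\{Z\}$. To obtain $\cP_j$, give each $P\in\cP_{j-1}$ its own batch of level $j$, conditioned to be good for $P$, and divide $P$ along the slabs. By (G1) and induction, (a) holds and Lemma \ref{good} applies at every step.

\medskip\noindent\emph{Removing the conditioning.}
Fix $j$ and write $\rho=\rho_j$. In the \emph{independent model} we draw a single unconditioned batch of each level $1,\dots,j$ and use it for all cells. Call a cell $P$ of level $j$ \emph{admissible} if, for each $i\le j$, the batch of level $i$ is good for the cell of level $i-1$ containing $P$. For every function $\Phi\ge0$ on subsets of $Z$ we claim that
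\begin{equation}\label{domination}
 \E\sum_{P\in\cP_j}\Phi(P)\le4\,\E_{\rm ind}\sum_{P\text{ admissible}}\Phi(P).
\end{equation}
Indeed, fix $z\in Z$. In both models the cell $P(z)$ of $z$ is the same function of the $j$ batches applied to the cells containing $z$. By Lemma \ref{good}, the law of these batches in our construction has density at most $(1-1/J)^{-J}\le4$ with respect to the independent model. This density vanishes unless $P(z)$ is admissible. Since $\sum_P\Phi(P)=\sum_z\Phi(P(z))/|P(z)|$, the claim follows.

For the rest of the proof we work in the independent model. It has $N=jM\le CL^2$ cuts. Let $\xi_k$ and $\ell_k\ge\rho$ be the direction and width of the $k$-th cut, and let $K_k$ be its threshold in (G3). The matrix $G$ with rows $\xi_k$ and the offsets of the cuts are as in Section \ref{fourier-section}. The cells are the nonempty sets $Z\cap G^{-1}B$, and we call $B$ admissible if this set is an admissible cell.

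\medskip\noindent\emph{Proof of (b).}
Condition on $G$. We may assume that the inequalities in (G1) hold, since otherwise no cell is admissible. Let $N_k$ be the number of points of $\tau_k+\ell_k\Z$ in the interval spanned by $\xi_k\cdot A$. These variables are independent, and
\[
 \sum_k\E N_k\le3\sqrt L\diam(A)\sum_k\ell_k^{-1}\le CL^2\diam(A)/\rho.
\]
At most $2(\prod_k(1+N_k)-1)$ cells split $A$, and at most $2\sum_kN_k$ do so if $|A|=2$. Taking expectations and using \eqref{domination} proves (b).

\medskip\noindent\emph{Proof of (c).}
For a quantity $X_B$ attached to the boxes, write
\[
 \|X_B\|^2=\E_{\rm ind}\sum_{B\text{ admissible}}|X_B|^2.
\]
By \eqref{domination} it suffices to show that $\|\sigma(G^{-1}B)\|\le CL^7S/\rho$.

Let $B$ be admissible and let $z$ be a point of its cell. The faces $B_k$ correspond to walls of $z$. So (G2) and (G3) give
\begin{equation}\label{weights1}
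 \frac1{|h_k(x)|}\le\frac{n^4}{\ell_k}\quad(x\in Z),\qquad\int\frac{d\mu(x)}{|h_k(x)|}\le\frac{K_k}{\ell_k}.
\end{equation}
By (G1) we have $|h_l(x)|\le3\sqrt L\max\{1,\ell_l/\ell_k\}(|x-z|+\ell_k)$. Since $\ell_l/\ell_k\le n^6$ and $\max\{1,\ell_l/\ell_k\}\le \ell_l/\rho$, we also get
\begin{equation}\label{weights2}
 \frac{|h_l(x)|}{|h_k(x)|}\le n^{11}\quad(x\in Z),\qquad\int\frac{|h_l(x)|}{|h_k(x)|}\,d\mu(x)\le3\sqrt L\,K_k\frac{\ell_l}{\rho}.
\end{equation}

Put $\eta_0=\rho n^{-5}$. By \eqref{weights1}, every point of $GZ$ is at distance at least $n\eta_0$ from the hyperplanes bounding $B$. Hence $\sigma(G^{-1}B)$ differs from $\int_Bf_{\eta_0}$ by at most $CNe^{-n^2/2}$. This error is negligible, because at most $2n$ boxes are admissible and $S/\rho\ge n^{-4}$. The heat equation $\partial_\eta f_\eta=\eta\Delta f_\eta$ gives
\begin{equation}\label{heat}
 \int_Bf_{\eta_0}=\int_Bf_\rho-\int_{\eta_0}^\rho\eta\Big(\int_B\Delta f_\eta\Big)d\eta.
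\end{equation}
By \eqref{decomposition}, Jensen's inequality and \eqref{face0}, we have $\|\int_Bf_\rho\|\le CS/\rho$.

By \eqref{decomposition} and the divergence theorem, $\int_B\Delta f_\eta$ is a signed sum of the terms $\int(\partial_kU_{x,\eta})[B_k]\,d\mu(x)$ over the $2N$ faces $B_k$. We now use the definition of $V$ in the form
\[
 w_k\partial_kU=V-U-\sum_{l\ne k}\partial_l(w_lU).
\]
Integrating this over $B_k-Gx$, where $w_k=h_k$, we obtain
\begin{equation}\label{euler}
 (\partial_kU)[B_k]=\frac{(V-U)[B_k]}{h_k}+\sum\pm\frac{h_l}{h_k}\,U[B_{kl}],
\end{equation}
where the sum is over the $2(N-1)$ faces $B_{kl}$ that bound $B_k$.

We integrate \eqref{euler} against $d\mu(x)$ and estimate each term separately. By the Cauchy--Schwarz inequality,
\[
 \Big|\int\frac{(V-U)[B_k]}{h_k}\,d\mu\Big|^2\le\int\frac{d\mu}{|h_k|}\int\frac{|(V-U)[B_k]|^2}{|h_k|}\,d\mu.
\]
So \eqref{weights1} and \eqref{face1} with $H=n^4$ yield
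\[
 \Big\|\int\frac{(V-U)[B_k]}{h_k}\,d\mu\Big\|^2\le\frac{K_k}{\ell_k}\cdot\frac{CLS^2}{\eta^4\ell_k}.
\]
In the same way, \eqref{weights2} and \eqref{face2} with $H=n^{11}$ yield
\[
 \Big\|\int\frac{h_l}{h_k}\,U[B_{kl}]\,d\mu\Big\|^2\le3\sqrt L\,K_k\frac{\ell_l}\rho\cdot\frac{CLS^2}{\eta^4\ell_k\ell_l}.
\]
Both bounds are at most $CL^{3/2}K_kS^2/(\eta^4\ell_k\rho)$, and at most $4N$ terms involve a given index $k$. Therefore
\[
 \Big\|\int_B\Delta f_\eta\Big\|\le\frac{CNL^{3/4}S}{\eta^2\rho}\sum_k\Big(\frac{K_k\rho}{\ell_k}\Big)^{1/2}.
\]
The cuts of level $1$ have $\rho/\ell_k\le2n^{-2}$, which compensates for their larger threshold. The other levels form a geometric series. Thus the last sum is at most $CML^2$, and $\|\int_B\Delta f_\eta\|\le CL^6S/(\eta^2\rho)$. Inserting this in \eqref{heat} and using $\log(\rho/\eta_0)=5L$ gives the required bound $CL^7S/\rho$.
\end{proof}

\section{Distortion Upper Bounds for Point Clouds}\label{upper-section}
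We return to the clouds \eqref{clouds}, and let $Z$ be the union of their supports. Theorem \ref{partition} controls the squares of the imbalances of the cells, while the transport cost depends on their absolute values. The arithmetic of $m$ and $n$ enters when we pass from one to the other.

For $v=(i,j)\in\Z^2$ put $\lambda(v)=in-jm$ and $|v|=i+j$. If a set $P$ contains $i$ points of the first cloud and $j$ points of the second, we call $v_P=(i,j)$ its \emph{count} and
\[
 q(P):=m\big(\mu(P)-\nu(P)\big)=\lambda(v_P)/n
\]
its \emph{charge}. A set of charge zero is \emph{neutral}.

For each Euclidean pair $(r,r')$ there is a basis $u,u'$ of $\Z^2$ with nonnegative entries such that
\begin{equation}\label{basis}
 (m,n)=r'u+ru',\qquad\lambda(u)=\pm r,\qquad\lambda(u')=\mp r'.
\end{equation}
For the first pair this is the standard basis. When $r$ is replaced by $r-r'$, we replace $u$ by $u+u'$ and reorder if necessary. We will also use the following observation: if $g\le s<n$, then the last Euclidean pair with $r>s$ has $r\le2s$. This holds because $r$ is the sum of the two entries of the next pair.

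\begin{lemma}\label{arithmetic}
For a partition of $Z$, let $T=\sum_P|q(P)|$ and $Q=\sum_Pq(P)^2$. Then
\begin{equation}
 T\le\frac ngQ,\qquad T\le16\,\Gamma\max\{1,Q\},\qquad T^3\le CnQ^2.
\end{equation}
\end{lemma}

\begin{proof}
Charges are multiples of $g/n$, which gives the first bound. For the others we may assume that $T>0$, and we put $a=4Q/T$. If $a\ge1$, they follow from $T\le4Q$ and $T\le2n$. So let $a<1$.

The cells of each sign contribute $T/2$ to $T$, and the cells with $|q(P)|>a$ contribute at most $Q/a=T/4$. Thus, for each sign, the cells with $0<\pm q(P)\le a$ contribute at least $T/4$. Since $\sum_P|v_P|\le2n$, there are counts $v_+$ and $v_-$ with
\begin{equation}\label{efficient}
 0<\pm\lambda(v_\pm)\le an,\qquad T|v_\pm|\le8|\lambda(v_\pm)|.
\end{equation}
In particular $g\le an<n$, so there is a Euclidean pair with $an<r\le2an$. By symmetry we may take $\lambda(u)=r$ and $\lambda(u')=-r'$ in \eqref{basis}.

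Write $v_+=\alpha u+\alpha'u'$ with integer coefficients, so that $0<\alpha r-\alpha'r'<r$. If $\alpha\le0$, then $\alpha'<0$ and $|v_+|<0$, which is impossible. So $\alpha\ge1$, and then $\alpha'>0$. Hence \eqref{efficient} gives $T|u|\le T|v_+|\le8r$.

Now write $v_-=\alpha u+\alpha'u'$, so that $0<\alpha'r'-\alpha r<r$. If $\alpha<0$, then $\alpha'<0$, which is again impossible. So $\alpha\ge0$, and then $\alpha'>0$. Hence $T\alpha'|u'|\le T|v_-|\le8\alpha'r'$, that is, $T|u'|\le8r'$.

Combining these with \eqref{basis}, we get $Tn\le T(r'|u|+r|u'|)\le16rr'$. We also have $n/r\ge1/(2a)=T/(8Q)$. So $\Gamma\ge\min\{T/16,T/(8Q)\}$, which gives the second bound. The third follows from $Tn\le16r^2\le64a^2n^2$.
\end{proof}

The second bound is wasteful when $Q$ is much smaller than $1$, which happens at coarse scales. The next lemma will show that most coarse cells are exactly neutral.

\begin{lemma}\label{neutral}
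Let $n$ be large and $S=S(\mu,\nu)$. There is a family $\mathcal A$ of subsets of $Z$ such that every subset of $Z$ that is not neutral splits a member of $\mathcal A$. Each member has two elements or has diameter at most $Cn\sqrt LS$, and
\begin{equation}
 \sum_{A\in\mathcal A}\diam A\le Cg^2nLS.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\xi$ and consider the gaps between consecutive distinct points of $\xi\cdot Z$. Let $\delta_i$ be the length of the $i$-th gap and let $v_i$ be the count of the points to its left. Every coupling moves mass at least $|\lambda(v_i)|/(mn)$ across this gap, so
\[
 \sum_i|\lambda(v_i)|\,\delta_i^2\le mn\,W(\mu_\xi,\nu_\xi)^2.
\]
The $v_i$ are distinct lattice points of $[0,m]\times[0,n]$. On this rectangle $\lambda$ takes values in $g\Z\cap[-mn,mn]$, each at most $g+1$ times. So the sum of $1/|\lambda(v_i)|$ over the gaps with $\lambda(v_i)\ne0$ is at most $CL$. By the Cauchy--Schwarz inequality, the total length $\Lambda(\xi)$ of these gaps is at most $Cn\sqrt L\,W(\mu_\xi,\nu_\xi)$.

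At most $g-1$ gaps have $\lambda(v_i)=0$. They divide $Z$ into at most $g$ neutral \emph{blocks}, whose projections span a total length $\Lambda(\xi)$. For Gaussian $\xi$ and a suitable $\varepsilon=Cn\sqrt LS$, Markov's inequality gives $\mathbb P(\Lambda(\xi)\le\varepsilon)\ge0.9$.

We claim that $Z$ does not contain $2g$ points at mutual distances at least $10\varepsilon$. Suppose that it does, and sort them in the direction $\xi$. At least $g$ consecutive pairs lie in a common block. If $\Lambda(\xi)\le\varepsilon$, then at least $g/2$ of these pairs have projected distance at most $2\varepsilon/g$. So the expected number of pairs with this projected distance is at least $0.45g$. On the other hand,
\begin{equation}\label{smallball}
 \mathbb P\big(|\xi\cdot(z-z')|\le t\big)\le t/|z-z'|,
\end{equation}
which bounds the same expectation by $2g^2(2\varepsilon/g)/(10\varepsilon)=0.4g$. This proves the claim. Hence $Z$ can be divided into fewer than $2g$ \emph{groups}, each lying within $10\varepsilon$ of one of its points, which we call its center.

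Call two centers \emph{linked} if their projected distance is at most $61\sqrt L\varepsilon$. By \eqref{smallball}, the expected sum of $|z-z'|$ over the linked pairs is at most $Cg^2\sqrt L\varepsilon$. We can therefore fix $\xi$ such that this sum is at most $Cg^2\sqrt L\varepsilon$, such that $\Lambda(\xi)\le\varepsilon$, and such that $|\xi\cdot(x-y)|\le3\sqrt L|x-y|$ on $Z$. For this $\xi$, two groups that meet the same block have linked centers.

Let $\mathcal A$ consist of the groups and the linked pairs. A set that splits none of them is a union of blocks, and so it is neutral.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorems \ref{main} and \ref{holder}]
Repeating all points equally often does not change the measures. So we may assume that $n$ is large and, in Theorem \ref{holder}, that the sizes are $m$ and $n$ with $m\le n\le2m$.

Put $\beta=nL^7S$ and take the partitions of Theorem \ref{partition}. Let $T_j$ and $Q_j$ be the quantities of Lemma \ref{arithmetic} for $\cP_j$, and let $k_j$ be the number of its cells that are not neutral. Let $j_0$ be the first level with $\rho_{j_0}\le n^4S$.

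Part (c) gives $\E Q_j\le C\beta^2/\rho_j^2$ for $j\ge j_0$. Part (b) and Lemma \ref{neutral} give $\E k_j\le CL^{-4}g^2\beta/\rho_j$ when $\rho_j\ge\beta$. By Markov's inequality and a union bound over the levels, there is a realization such that for all $j\ge j_0$,
\begin{equation}\label{realization}
 Q_j\le\frac{CL\beta^2}{\rho_j^2},\qquad\text{and}\qquad k_j\le\frac{g^2\beta}{\rho_j}\quad\text{if }\rho_j\ge\beta.
\end{equation}
In particular $Q_{j_0}\le CL^{15}n^{-6}<n^{-2}$, so every cell of $\cP_{j_0}$ is neutral.

We couple $\mu$ and $\nu$ by matching as much mass as possible within the cells of $\cP_J$, then within those of $\cP_{J-1}$, and so on up to $\cP_{j_0}$. The mass left after level $j$ is $T_j/(2m)$. With $R=\diam Z$ this gives
\begin{equation}\label{tree}
 W(\mu,\nu)^2\le S^2+\frac Cn\sum_{j>j_0}\min\{\rho_j,R\}^2\,T_j.
\end{equation}

If $\rho_j\le\beta$, the second bound of Lemma \ref{arithmetic} gives $\rho_j^2T_j\le CL\Gamma\beta^2$. If $\rho_j>g^2\beta$, then $k_j=0$ and $T_j=0$. In the remaining range,
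\[
 \rho_j^2T_j\le\rho_j^2\sqrt{k_jQ_j}\le C\sqrt L\,g\,\beta^{3/2}\rho_j^{1/2}\le CLg^2\beta^2.
\]
The first bound of Lemma \ref{arithmetic} gives $\rho_j^2T_j\le CL(n/g)\beta^2$ at every level. Summing in \eqref{tree}, we obtain
\[
 W(\mu,\nu)^2\le CL^{16}\,n\big(\Gamma+\min\{g^2,n/g\}\big)S^2,
\]
which is the upper bound in Theorem \ref{main}.

Finally, the third bound of Lemma \ref{arithmetic} and \eqref{realization} give
\[
 \min\{\rho_j,R\}^2\,T_j\le CR^{2/3}n^{1/3}(L\beta^2)^{2/3}.
\]
Since $S\le R$, the bound \eqref{tree} becomes $W(\mu,\nu)^2\le CL^{11}(nR)^{2/3}S^{4/3}$. This proves \eqref{holder-eq}.
\end{proof}

\section{Distortion Lower Bounds}\label{lower-section}
Our examples have many sites with small charges of both signs. The absolute values of these charges add up in $W$, while in a projection they cancel like random signs. The remaining points are spread along a curve around the sites, which makes transport in each projection cheap. A circle of points plays this role in the lower bound of \cite{dym}.

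We need a one-dimensional estimate of a standard type (see \cite{bobkov}). Let $\mu_1$ and $\mu_2$ be probability measures on an interval, both dominating $b$ times Lebesgue measure on it, with distribution functions $F_1$ and $F_2$. The monotone coupling gives
\begin{equation}\label{oned}
\begin{split}
 W(\mu_1,\mu_2)^2&=2\iint_{s<t}\Big[\big(F_1(s)-F_2(t)\big)_++\big(F_2(s)-F_1(t)\big)_+\Big]\,ds\,dt\\
 &\le\frac1b\int(F_1-F_2)^2,
\end{split}
\end{equation}
where the inequality uses $F_i(t)\ge F_i(s)+b(t-s)$ on the interval.

\begin{proposition}\label{example}
Let $d\ge2$ and let $(r,r')$ be a Euclidean pair with $r'\ge2$. There are clouds of sizes $m$ and $n$ in the ball of radius $3\sqrt d$ in $\R^d$ such that
\begin{equation}
 W(\mu,\nu)^2\ge c\,r^{-2/d}\,\frac{rr'}{n^2},\qquad S(\mu,\nu)^2\le\frac{Cd^3}{n^2}\Big(1+\frac{r^2r'}{n^2}\Big).
\end{equation}
\end{proposition}

\begin{proof}
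Let $k=\lfloor r'/2\rfloor$ and $k'=\lfloor kr/r'\rfloor$. Choose $k+k'\le r$ sites $z_i$ independently and uniformly in the unit ball. With $u,u'$ as in \eqref{basis}, place points with count $u$ at each of the first $k$ sites, and with count $u'$ at each of the others. The charges $q_i$ of the sites are $\pm r/n$ and $\mp r'/n$, so that
\begin{equation}\label{charges}
 \Big|\sum_iq_i\Big|\le1,\qquad\sum_iq_i^2\le\frac{r^2r'}{n^2}.
\end{equation}
By \eqref{basis}, there remain $m_0\ge m/2$ points of the first cloud and $n_0\ge n/2$ points of the second.

Let $R=3\sqrt d$. Let $\gamma:[0,1]\to\R^d$ be the polygonal path through $Re_1,\dots,Re_d,-Re_1,\dots,-Re_d$, traversed at constant speed $\ell\le9d^{3/2}$. It stays at distance at least $3$ from the origin. We place the remaining points of the two clouds at $\gamma(i/m_0)$, $1\le i\le m_0$, and $\gamma(j/n_0)$, $1\le j\le n_0$, respectively.

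Let $\kappa$ be the image of Lebesgue measure under $\gamma$. Replace the parts of $\mu$ and $\nu$ on the curve by the multiples of $\kappa$ with the same masses, and call the results $\tilde\mu$ and $\tilde\nu$. This moves no mass by more than $4\ell/n$. So
\[
 S(\mu,\nu)\le S(\tilde\mu,\tilde\nu)+8\ell/n,\qquad m(\tilde\mu-\tilde\nu)=\sum_iq_i(\delta_{z_i}-\kappa).
\]
For a unit vector $\omega$, the projection of the curve is an interval that contains $[-1,1]$ and has length at most $2R$. Both $\tilde\mu_\omega$ and $\tilde\nu_\omega$ are supported on it, and both dominate $1/(2\ell)$ times Lebesgue measure there. By the independence of the sites, their distribution functions satisfy
\[
 m^2\,\E\big(F_1(t)-F_2(t)\big)^2\le\sum_iq_i^2+\Big(\sum_iq_i\Big)^2.
\]
Recall that $S^2$ is $d$ times the average over $\omega$. Hence \eqref{oned} and \eqref{charges} give
\[
 \E\,S(\tilde\mu,\tilde\nu)^2\le\frac{4d\ell R}{m^2}\Big(1+\frac{r^2r'}{n^2}\Big).
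\]
By Markov's inequality, the stated bound on $S(\mu,\nu)$ holds with probability at least $3/4$.

Call a site isolated if no other site is within distance $\delta=(2r)^{-1/d}$ of it. Each site is isolated with probability at least $1/2$. So with probability at least $1/3$, at least $k/4$ of the first $k$ sites are isolated. These sites have charges of the same sign, and each must exchange mass $r/(mn)$ over a distance at least $\delta$. Thus $W(\mu,\nu)^2\ge\delta^2kr/(4mn)$. Since $3/4+1/3>1$, both bounds hold for some choice of the sites.
\end{proof}

\begin{proof}[Proof of the lower bounds in Theorems \ref{main} and \ref{holder}]
Take a pair attaining the maximum in \eqref{gamma}. We may assume that $r'\ge2$, because a pair with $r'=1$ does no better than the first pair. Since $r\le n/\Gamma$, Proposition \ref{example} gives
\begin{equation}\label{fixed-d}
 \cD_d(m,n)\ge c\,d^{-3/2}\,(\Gamma/n)^{1/d}\sqrt{n\Gamma}.
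\end{equation}
The choice $d=\lceil\log n\rceil+1$ completes the proof of Theorem \ref{main}.

For Theorem \ref{holder}, let $r'=\lceil(n^2t)^{2/3}/4\rceil$ and $m=n-r'$. The Euclidean algorithm reaches a pair $(r,r')$ with $r<2r'$. With the same $d$, Proposition \ref{example} gives clouds with $W\ge cn^{1/3}t^{2/3}$ and $S\le CL^{3/2}t$. It remains to shrink them by a factor $CL^{3/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{typical}]
We may assume that $n$ is large. The number of $m\le n$ with $g>n^{1/6}$ is at most $n^{5/6}$ times the number of divisors of $n$, and this is $O(n/\log n)$. For all other $m$, Theorem \ref{main} gives the upper bound. It also gives the lower bound unless $\Gamma<n^{1/3}/L$.

Suppose then that $g\le n^{1/6}$ and $\Gamma<n^{1/3}/L$. Take a Euclidean pair with $n^{2/3}<r\le2n^{2/3}$. Since $n/r>\Gamma$, we must have $rr'/n\le\Gamma$, and so $r'<n^{2/3}/L$. Write $u'=(i,j)$ in \eqref{basis}. Then $rj\le n$ and $0<|in-jm|<n^{2/3}/L$, which forces $1\le j<n^{1/3}$ and $0\le i\le j$. Each such $(i,j)$ allows at most $1+2n^{2/3}/(Lj)$ values of $m$. Summing over $(i,j)$ gives $O(n/L)$ exceptional values.

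Finally let $m=n-k$. All Euclidean pairs after the first have $r'\le k$, so $\Gamma\le\sqrt k$. The pairs $(r,k)$ occur for all $r\equiv n\pmod k$ with $k\le r<n$. Since $k\le n/\sqrt k$, one of them has $r$ within a factor $2$ of $n/\sqrt k$. Hence $\Gamma\ge\sqrt k/2$, and we apply Theorem \ref{main} with $g=1$.
\end{proof}

\section{Conclusion}\label{conclusion-section}
We have found the distortion of the sliced $2$-Wasserstein distance between clouds of $m$ and $n$ points, up to logarithmic factors, for all coprime sizes and for almost all sizes. Its exponent ranges over $[1/2,2/3]$ according to the arithmetic of $m/n$, and the typical value is $2/3$. For bounded clouds with at most $n$ points we have also found the largest possible Wasserstein distance at each sliced distance between $n^{-1}$ and $n^{-1/2}$, again up to logarithmic factors.

Several questions remain. We do not know whether the term $\min\{g^2,n/g\}$ can be removed from Theorem \ref{main}, which would make $2/3$ the worst-case exponent as well. In a fixed dimension $d$, the bound \eqref{fixed-d} gives the exponent $\frac23(1-\frac1d)$ for almost all sizes. This exceeds $1/2$ when $d\ge5$, but we have not determined the exact exponent. We have also not tried to optimize the logarithmic factors, or to find how many directions a finite embedding needs in order to attain these rates.

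\end{document}
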